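\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Cost of Observing Only the Loss in Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with performative feedback knows its loss function and observes samples from the distribution that each deployed model induces. Jagadeesan, Zrnic and Mendler-D\"unner showed that such a learner has regret $\tilde\cO(\sqrt T)$ as performative effects vanish, whereas a Lipschitz bandit algorithm over $d$ parameters guarantees only $\tilde\cO(T^{(d+1)/(d+2)})$. We ask how much of this gain survives when the learner knows the loss but observes only its values. If the data have $m$ features and a fixed bounded density, the exponent $(m+1)/(m+2)$ is attainable for every $d$. Our main result is that, without a density, none of the gain survives, already for $m=(2+o(1))\log d/\log\log d$. The minimax regret is then $\Theta(T^{(d+1)/(d+2)})$, even if the loss is Lipschitz in both arguments and the learner is told that the distribution never moves. The proof constructs $\delta^{-m^{\Omega(m)}}$ Lipschitz functions on $[0,1]^m$, each at distance at least $\delta$ from the span of the others. It writes the identity matrix exactly as a rapidly converging series of polynomial fingerprints. We also show that two features suffice for the same lower bound if arbitrarily weak performative effects are allowed.
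\end{abstract}

\section{Introduction}

A deployed model often changes the data on which it is evaluated. A credit score, for instance, affects who applies for a loan and how applicants present themselves. \citet{perdomo20} describe this by a \emph{distribution map}, which assigns a data distribution $\cD(\theta)$ to each model $\theta$. For a loss $\ell$, the \emph{performative risk} of a model and the \emph{regret} of the deployments $\theta_1,\dots,\theta_T$ are
\[
\PR(\theta):=\E_{z\sim\cD(\theta)}\,\ell(z;\theta),
\qquad
\Reg(T):=\sum_{t=1}^T\Big(\E\,\PR(\theta_t)-\min_\theta\PR(\theta)\Big).
\]

\citet{jzm22} compared two ways of minimizing regret. Suppose that $\theta$ has $d$ coordinates, that $\ell$ is $1$-Lipschitz in each argument, and that $\cD$ is $\epsilon$-Lipschitz with $\epsilon\le1$. Their baseline passes the observed losses to a Lipschitz bandit algorithm. Their main algorithm uses \emph{performative feedback}, meaning the samples $z$ themselves. In the worst case, the two guarantees (their Proposition~1 and Theorem~3) are
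\begin{equation}\label{eq:two}
\tilde\cO\Big(T^{\frac{d+1}{d+2}}\Big)
\qquad\text{and}\qquad
\tilde\cO\Big(\sqrt{dT}+T^{\frac{d+1}{d+2}}\,\epsilon^{\frac d{d+2}}\Big).
\end{equation}

Both are upper bounds, and the baseline discards two resources: the samples, and the knowledge of $\ell$. The comparison therefore does not show that the samples are needed. This matters whenever a model is tuned from logged performance figures, without access to individual records.

There is good reason to think that knowing $\ell$ helps by itself. If $\epsilon=0$, every observed loss is a noisy evaluation of a known linear functional of one distribution. If moreover $z\in[0,1]^m$, then all the functions $\ell(\cdot\,;\theta)$ lie within $\delta$ of a single space of dimension about $\delta^{-m}$. One would expect that trying about $\delta^{-m}$ models suffices, however large $d$ is. We therefore ask: \emph{when the data have few features, does any part of the improvement in \eqref{eq:two} extend to a learner that knows the loss but observes only its values?}

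\subsection{Our contribution}

We call this observation model \emph{loss feedback}. The reasoning above is correct for a fixed distribution with a bounded density, where standard tools give regret $\tilde\cO(T^{(m+1)/(m+2)})$. We show that it fails for general distributions, by a margin that is superexponential in $m$.

\paragraph{A tight lower bound without performativity.}
Our main result says that the baseline is optimal even when the number of features is sublogarithmic in the number of parameters.

\begin{theorem}[Informal]\label{thm:informal}
There is $m=(2+o(1))\frac{\log d}{\log\log d}$ with the following property. For every $T$ there is a loss on $[0,1]^m$, $1$-Lipschitz in each argument, such that every algorithm with loss feedback has
\[
\Reg(T)\ \ge\ d^{-2+o(1)}\;T^{\frac{d+1}{d+2}}
\]
on some constant distribution map. For large $T$, the prefactor can be replaced by an absolute constant.
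\end{theorem}

On the same instances, performative feedback gives regret $\tilde\cO(\sqrt{dT})$. So the whole gap in \eqref{eq:two} can be due to seeing the samples. The theorem is easy to prove with $m=d+1$ features, and its content is the value of $m$.

The bound also applies to finding a near-optimal model. At an accuracy $d^{-2+o(1)}$, loss feedback needs at least $2^d$ deployments, even if each one reveals arbitrarily many loss values. Performative feedback needs polynomially many samples from a single deployment.

\paragraph{Losses without regularity in the model.}
\citet{jzm22} do not require the loss to be Lipschitz in $\theta$. In that generality our construction works with one parameter and gives regret $\Omega(T^{1-1/\kappa})$, where $\kappa=m^{(1/2-o(1))m}$. With samples, the regret is $\cO(T^{1-1/m})$.

\paragraph{Extension to weak performativity.}
For every $\epsilon>0$, we obtain the lower bound $cT^{(d+1)/(d+2)}$ at large horizons with only two features and with bounded densities. The constant $c$ does not depend on $\epsilon$. Thus the factor $\epsilon^{d/(d+2)}$ in \eqref{eq:two} is also unattainable with loss feedback.

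\subsection{Related work}

\paragraph{Performative prediction.}
The closest work is that of \citet{jzm22}. \citet{park24} give parameter-free algorithms for the same feedback, and \citet{miller21} and \citet{lin23} use the samples to fit a model of the distribution map. \citet{chen23} obtain sublinear regret by a zeroth-order method when the risk is convex after a reparameterization. Other zeroth-order methods aim at stationary points \citep{hikima25,liu26}. See \citet{survey26} for a survey. We know of no earlier lower bound for a learner that knows the loss and the sensitivity but does not see the data.

\paragraph{Lipschitz and linear bandits.}
The rate $T^{(d+1)/(d+2)}$ is optimal for an unknown Lipschitz reward \citep{kleinberg04,kleinberg08}. The proofs hide a small bump in one of many cells and apply the information argument of \citet{auer02}. We end with the same step. Our task is to produce all these bumps from one known loss on few features.

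Discretizing the data turns our problem into a misspecified linear bandit. \citet{du20} and \citet{lattimore20} showed, using nearly orthogonal vectors, that misspecification can be amplified by the square root of the dimension. Section~\ref{sec:weak} adapts their idea. It does not give Theorem~\ref{thm:informal}, because there the misspecification cannot be chosen freely. Our upper bounds use elimination for kernel bandits \citep{valko13,li22}, with the information gain bounded as in \citet{vakili21}.

\paragraph{Approximation theory and fingerprinting.}
Reduced basis methods approximate a set by the span of a few of its own elements. In Banach spaces their guarantees lose a factor $\sqrt n$ relative to the best $n$-dimensional subspace \citep{devore13}. Theorem~\ref{thm:systems} shows how large the resulting gap can be inside the Lipschitz ball. It is related in spirit to the theorem of \citet{bourgain92} that the uniform approximation function of $L^p$ is not polynomial. Our construction combines three classical tools: polynomial fingerprints for equality \citep{kn97}, restriction to axis-parallel lines as in low-degree testing \citep{bfl91}, and the power series that corrects an approximate idempotent in a Banach algebra \citep[see][]{blackadar98}. We believe that their use here is new.

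\subsection{Preliminaries}

The parameter space $\Theta$ is the unit ball of $\R^d$ and the data space is $[0,1]^m$. Both carry the Euclidean norm. A loss is \emph{regular} if it takes values in $[0,1]$ and is $1$-Lipschitz in each argument. A distribution map is \emph{$\epsilon$-sensitive} if $\cW(\cD(\theta),\cD(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$, where $\cW$ is the Wasserstein-1 distance. For regular losses, Dudley's entropy integral bounds the Rademacher term of \citet{jzm22} by $\cO(\sqrt d)$. This gives the form of their bound quoted in \eqref{eq:two}.

At step $t$ the learner deploys $\theta_t$, and $m_0$ independent samples $z_t^{(i)}\sim\cD(\theta_t)$ are drawn. Under \emph{loss feedback} the learner observes the exact values
\[
\ell(z_t^{(1)};\theta_t),\ \dots,\ \ell(z_t^{(m_0)};\theta_t).
\]
It knows $\ell$, $\epsilon$ and $T$, and it may randomize. In our lower bounds it may also know the finite family from which the distribution map is chosen. Bounds that do not mention $m_0$ are for $m_0=1$. We write $\Delta(\theta):=\PR(\theta)-\min_{\theta'}\PR(\theta')$ and
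\[
\delta_T:=\frac1{100}\max\Big\{(m_0T)^{-\frac1{d+2}},\ T^{-\frac1d}\Big\}.
\]

The \emph{support} of a function means the set where it is nonzero. We use the following fact repeatedly: on a convex domain, a sum of $L$-Lipschitz functions with disjoint supports is $L$-Lipschitz. Indeed, a segment joining two different supports contains a point where both functions vanish.

\section{A linear bandits approach}\label{sec:linear}

We first record what the linear structure does provide. If the distribution is fixed and has density $\beta$, then $\PR(\theta)=\langle\beta,\ell(\cdot\,;\theta)\rangle_{L^2}$. This is a linear bandit with known features, whose effective dimension is controlled by $m$.

\begin{proposition}\label{prop:upper}
Let the loss be regular and the distribution map constant. The following regret is attainable with loss feedback.
\begin{enumerate}
\item[(a)] If the distribution has a density with $L^2$ norm at most a known $M$, then $\Reg(T)=\tilde\cO\big((M+\sqrt d)\,T^{\frac{m+1}{m+2}}\big)$, with a constant depending on $m$.
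\item[(b)] If $m=1$, then $\Reg(T)=\tilde\cO(\sqrt d\,T^{3/4})$ for every distribution.
\end{enumerate}
\end{proposition}

Neither exponent depends on $d$. It is tempting to regard the density assumption as a technicality, since every distribution is close in $\cW$ to one with a bounded density. The next two sections show that it is essential.

\section{Hiding a model from loss feedback}\label{sec:hiding}

We now reduce the lower bound to a question about Lipschitz functions. Write $z=(x,u)$ with $x\in[0,1]^{m-1}$ and $u\in[0,1]$.

\subsection{A loss that reveals only its mean}

Exact loss values can carry much more information than their mean. We spend the feature $u$ on removing this information. For $|s|\le\frac12$, let $\pi_s$ be the distribution on $[0,1]$ with density $1+s(1-2y)$, and let $Q(s,\cdot)$ be its quantile function. Given a function $F(x;\theta)$ with values in $[-\frac12,\frac12]$, define
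\begin{equation}\label{eq:loss}
\ell\big((x,u);\theta\big):=\tfrac13\,Q\big(F(x;\theta),u\big).
\end{equation}
The density of $\pi_s$ is affine in $s$. So if $u$ is uniform and independent of $x$, the entire law of the loss is determined by $\E_xF(x;\theta)$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\delta>0$. Let $\lambda_1,\dots,\lambda_K:\Theta\to[0,1]$ have disjoint supports, and let each attain the value $1$. Let $F$ be continuous, $1$-Lipschitz in $x$, and bounded by $\frac12$ in absolute value. Suppose that $\mu_1,\dots,\mu_K$ are $\epsilon$-sensitive distribution maps on $[0,1]^{m-1}$ with
\begin{equation}\label{eq:mean}
\E_{x\sim\mu_j(\theta)}F(x;\theta)=\delta\,\lambda_j(\theta)\qquad\text{for all $j$ and $\theta$}.
\end{equation}
Define $\ell$ by \eqref{eq:loss}, and let $\cD_j(\theta):=\mu_j(\theta)\otimes\mathrm{Unif}[0,1]$.
\begin{enumerate}
\item[(a)] Each $\cD_j$ is $\epsilon$-sensitive, and $\ell$ is $1$-Lipschitz in $z$. If $F$ is $2$-Lipschitz in $\theta$, then $\ell$ is regular.
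\item[(b)] Suppose that
\begin{equation}\label{eq:Klarge}
K\ge4\qquad\text{and}\qquad K\ge\min\{3m_0T\delta^2,\ 4T\}.
\end{equation}
Run any algorithm with loss feedback on $\cD_j$, with $j$ uniformly random. Then every model $\hat\theta$ chosen after $T$ steps has $\E\,\Delta(\hat\theta)\ge\delta/36$, and the average regret is at least $\delta T/36$.
\end{enumerate}
\end{lemma}

For regular losses we use the following choice of the $\lambda_j$. Given $\delta\le\delta_T$, put
\begin{equation}\label{eq:tents}
K:=\big\lceil(23\delta)^{-d}\big\rceil,\qquad
\lambda_j(\theta):=\Big(1-\frac{\|\theta-\theta^{(j)}\|}{2\delta}\Big)_+ ,
\end{equation}
where $\theta^{(1)},\dots,\theta^{(K)}\in\Theta$ are at mutual distance at least $4\delta$. Such points exist because, by volume, a maximal $4\delta$-separated set has at least $(4\delta)^{-d}$ elements.

This choice satisfies \eqref{eq:Klarge}. First, $\delta\le1/100$ gives $K\ge4$. Next, if $100\delta\le(m_0T)^{-1/(d+2)}$, then $3m_0T\delta^2\le(100\delta)^{-d}\le K$. Otherwise $100\delta\le T^{-1/d}$, and then $K\ge(100/23)^dT\ge4T$.

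\subsection{Isolating systems}

For constant maps, condition \eqref{eq:mean} leads to the following object.

\begin{definition}
A \emph{$(K,\delta)$-isolating system} on $[0,1]^{m-1}$ consists of $1$-Lipschitz functions $f_1,\dots,f_K$ with $\|f_i\|_\infty\le2\delta$ and probability measures $\mu_1,\dots,\mu_K$ such that
\[
\int f_i\,d\mu_j=\delta\,\one\{i=j\}\qquad\text{for all }i,j.
\]
\end{definition}

Given such a system, $F(x;\theta)=\sum_i\lambda_i(\theta)f_i(x)$ satisfies \eqref{eq:mean}. Disjoint bumps and point masses give $K$ of order $\delta^{-(m-1)}$, which proves the lower bound when $m=d+1$.

It is important that the off-diagonal integrals vanish exactly. If they were typically of size $\delta/\sqrt n$, then deploying wrong models would reveal information about $j$, and the problem would behave like one with about $n$ arms.

\section{Constructing large isolating systems}\label{sec:construction}

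Throughout this section, $v\ge1$ and $k\ge2$ are integers, and
\begin{equation}\label{eq:params}
m:=2v+2k,\qquad q_0:=v(16vk)^{m-1},\qquad\delta_0:=\frac1{23\sqrt{q_0}}.
\end{equation}

\begin{theorem}\label{thm:systems}
For every $0<\delta\le\delta_0$ there is a $(K,\delta)$-isolating system on $[0,1]^{m-1}$ with
\[
K\ge(23\delta)^{-2k^v}.
\]
\end{theorem}

Integrating against $\mu_i$ shows that $f_i$ is at uniform distance at least $\delta$ from the span of the other functions. Yet all the $f_i$ are within $\delta/100$ of one space of dimension $\cO_m(\delta^{-(m-1)})$.

\subsection{Construction overview}

We view a data point as a random message about the instance $j$, and $f_i$ as a score that model $i$ assigns to the message.

\begin{definition}
A matrix $M$ indexed by $\cI\times\cI$ is an \emph{$n$-sketch} if there are a set $\Omega$ with $|\Omega|\le n$, functions $a_i:\Omega\to[-1,1]$, and distributions $b_j$ on $\Omega$ such that $M(i,j)=\E_{\omega\sim b_j}a_i(\omega)$.
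\end{definition}

All products and powers of matrices in this section are entrywise. The product of an $n$-sketch and an $n'$-sketch is an $nn'$-sketch: send two independent messages and multiply the scores.

The cube has room for $n$ disjoint bumps of height about $n^{-1/(m-1)}$. An $n$-sketch can therefore be realized by Lipschitz functions and measures if it is multiplied by a weight of that size. Different sketches can occupy different parts of the cube. So we want to write the identity matrix \emph{exactly} as a series $\sum_rw_rM_r$ of $n_r$-sketches, where $n_0$ is far smaller than $K$ and $w_r$ decays faster than $n_r^{-1/(m-1)}$.

\subsection{Comparison with misspecified linear bandits}

The following informal calculation shows why the known approach falls short; it is not used later. The Gram matrix of $K$ nearly orthogonal sign vectors in dimension $n$ is a $2n$-sketch. It differs from the identity by about $n^{-1/2}$ in each entry. We can cancel this error by a second message that names $j$, which is a $K$-sketch. The two terms fit in the cube if $\delta\lesssim n^{-1/m}$ and $\delta n^{-1/2}\lesssim K^{-1/m}$. This allows only $K\approx\delta^{-m^2/2}$, so it needs about $\sqrt d$ features.

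To go further, the error of the first sketch must be corrected by a message that is only polynomially larger. The error of that correction must have the same property, and so on. The next step obtains all these corrections from one identity.

\subsection{An approximate idempotent}

Let $q\ge q_0$ be a power of two. Let $\cI$ be the set of polynomials in $v$ variables over $\Fq$ with degree less than $k$ in each variable, so that $|\cI|=q^{k^v}$. Define the agreement matrix
\[
A(i,j):=\PP_{\xi}\{i(\xi)=j(\xi)\},\qquad\xi\text{ uniform in }\Fq^v.
\]
It is a $q^{v+1}$-sketch, with message $(\xi,j(\xi))$. So is $2A-1$, using scores $\pm1$. The diagonal entries of $A$ equal $1$. By the Schwartz--Zippel lemma, the others are at most $vk/q<\frac12$.

It follows that $A-A^2$ has small entries. The key point is that it is a small multiple of a \emph{small} sketch.

\begin{lemma}\label{lem:idempotent}
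We have $A-A^2=\frac{vk}q\,S$, where $S$ is a $vq^{m-2}$-sketch.
\end{lemma}

The matrix $A^2$ tests agreement at two independent points, and $A$ tests it at two equal points. We pass from one to the other by changing one coordinate at a time. Each step is determined by the restrictions of $i$ and $j$ to two lines. These take only $2k$ field elements to describe, although $j$ has $k^v$ coefficients.

\begin{lemma}\label{lem:series}
The identity matrix on $\cI$ equals $\sum_{r\ge0}w_rM_r$, where $M_r$ is an $n_r$-sketch and
\[
0<w_r\le\Big(\frac{4vk}q\Big)^r,\qquad n_r=q^{v+1}\big(vq^{m-2}\big)^r.
\]
\end{lemma}

Each further term has a weight smaller by a factor of about $q$, and about $q^{m-2}$ times as many messages. Dimension $m-1$ is enough to fit all the terms, and Theorem~\ref{thm:systems} follows.

\subsection{Regret lower bound}

\begin{theorem}[Main lower bound]\label{thm:main}
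Let $m$ and $\delta_0$ be as in \eqref{eq:params}, and let $d\le2k^v$. For all $T$ and $m_0$ there are a regular loss on $[0,1]^m$ and a finite family of constant distribution maps such that every algorithm with loss feedback has, on some member of the family,
\[
\Reg(T)\ \ge\ \frac T{36}\min\{\delta_0,\ \delta_T\}.
\]
Likewise, every model $\hat\theta$ chosen after $T$ steps has $\E\,\Delta(\hat\theta)\ge\frac1{36}\min\{\delta_0,\delta_T\}$ on some member.
\end{theorem}

The theorem extends to any larger number of features by ignoring coordinates. To obtain Theorem~\ref{thm:informal}, take $d$ large and set
\[
k=\Big\lceil\frac{\log d}{(\log\log d)^2}\Big\rceil,\qquad v=\Big\lceil\frac{\log d}{\log k}\Big\rceil.
\]
Then $k^v\ge d$ and $k=o(v)$, so $m=(2+o(1))\log d/\log\log d$. Also $\log(16vk)=(2+o(1))\log\log d$, so $\delta_0=d^{-2+o(1)}$. For $T\le2^d$ we have $\delta_T\ge1/200\ge\delta_0$, whatever the value of $m_0$. This gives the exponential bound on the number of deployments stated in the introduction.

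The rate is tight. For $m_0=1$, run a $K$-armed bandit algorithm with regret $\cO(\sqrt{KT})$ \citep{audibert09} on a net of radius $3T^{-1/(d+2)}$, which needs at most $T^{d/(d+2)}$ points. Its regret is $\cO(T^{(d+1)/(d+2)})$. So for $T\ge\delta_0^{-(d+2)}$ the minimax regret is determined up to an absolute constant. For $m_0=o(\log T)$, the dependence on $m_0$ also matches Proposition~1 of \citet{jzm22}, up to its logarithmic factor.

\begin{remark}[One loss for all horizons]\label{rem:single}
A single regular loss gives the bound of Theorem~\ref{thm:main} for all $T\ge2$, at the cost of a factor $\cO_{d,m}(\log^2T)$. See Appendix~\ref{app:single}.
\end{remark}

If the loss need not be Lipschitz in $\theta$, one parameter suffices.

\begin{corollary}\label{cor:rough}
Let $d=1$ and let $m$ be as in \eqref{eq:params}. For every $T$ there is a continuous loss with values in $[0,1]$, $1$-Lipschitz in $z$, such that every algorithm with loss feedback has
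\[
\Reg(T)\ \ge\ \frac{\delta_0}{36}\,T^{1-\frac1{2k^v+2}}
\]
on some constant distribution map.
\end{corollary}

Taking $k\approx m/\log m$ gives $2k^v=m^{(1/2-o(1))m}$. In comparison, a learner with performative feedback can minimize the empirical risk. Its suboptimality after $t$ samples is at most twice the Wasserstein error of the empirical distribution. For $m\ge3$ this error is $\cO_m(t^{-1/m})$ in expectation \citep{dudley69}, so the regret is $\cO_m(T^{1-1/m})$.

\section{Lower bound under weak performativity}\label{sec:weak}

When $\epsilon>0$, the distribution map can itself cancel the errors of an approximate sketch. The construction then needs neither the series of Lemma~\ref{lem:series} nor singular distributions.

\begin{theorem}\label{thm:weak}
Let $m=2$, $d\ge1$ and $\epsilon\in(0,1]$. Put $B:=2^{15}d/\epsilon^2$ and $\delta_1:=1/(2B\log B)$. For all $T$ and $m_0$ there are a regular loss and a finite family of $\epsilon$-sensitive maps, with all densities bounded by $2$, such that every algorithm with loss feedback has, on some member of the family,
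\[
\Reg(T)\ \ge\ \frac T{36}\min\{\delta_1,\ \delta_T\}.
\]
\end{theorem}

For fixed $\epsilon$ and large $T$, the bound is at least $T^{(d+1)/(d+2)}/3600$. This remains true when $\epsilon$ decays as $T^{-1/(3d+6)}$, in which case the second bound in \eqref{eq:two} is polynomially smaller. Hence both hypotheses of Proposition~\ref{prop:upper}(a) are needed. Theorem~\ref{thm:main} keeps the map constant and drops the density, while Theorem~\ref{thm:weak} keeps the density and lets the map move slightly.

\section{Future directions}

\paragraph{The smallest number of features.}
We have not determined the least $m$ for which the baseline is optimal at $\epsilon=0$. For $d\ge3$, it is at least $2$ by Proposition~\ref{prop:upper}(b), and it is $\cO(\log d/\log\log d)$ by Theorem~\ref{thm:main}. We do not know whether it is bounded. It would be bounded if some fixed cube carried isolating systems of size $\delta^{-C}$ for every $C$.

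\paragraph{Structured losses.}
Our losses are nonconvex worst-case constructions, and the constant $q_0$ is large. It would be useful to identify losses used in practice for which Proposition~\ref{prop:upper}(a) holds without a density.

\paragraph{Intermediate feedback.}
A learner might be allowed to score several candidate models on the same sample. Our reduction controls the law of one loss value per sample, and not the joint law of several. How many scores are needed to recover the guarantees of performative feedback?

\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2009)]{audibert09}
J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{auer02}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem[Babai et~al.(1991)]{bfl91}
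L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity}, 1, 1991.

\bibitem[Blackadar(1998)]{blackadar98}
B. Blackadar. \emph{K-Theory for Operator Algebras}. Cambridge University Press, second edition, 1998.

\bibitem[Bourgain(1992)]{bourgain92}
J. Bourgain. A remark on the behaviour of $L^p$-multipliers and the range of operators acting on $L^p$-spaces. \emph{Israel Journal of Mathematics}, 79, 1992.

\bibitem[Chen et~al.(2023)]{chen23}
Y. Chen, W. Tang, C.-J. Ho, and Y. Liu. Performative prediction with bandit feedback: Learning through reparameterization. arXiv:2305.01094, 2023.

\bibitem[DeVore et~al.(2013)]{devore13}
R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 37, 2013.

\bibitem[Du et~al.(2020)]{du20}
S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.

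\bibitem[Dudley(1969)]{dudley69}
R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40, 1969.

\bibitem[Hikima and Takeda(2025)]{hikima25}
Y. Hikima and A. Takeda. Zeroth-order methods for nonconvex stochastic problems with decision-dependent distributions. In \emph{AAAI}, 2025. arXiv:2412.20330.

\bibitem[Jagadeesan et~al.(2022)]{jzm22}
M. Jagadeesan, T. Zrnic, and C. Mendler-D\"unner. Regret minimization with performative feedback. In \emph{ICML}, 2022. arXiv:2202.00628.

\bibitem[Kehrenberg et~al.(2026)]{survey26}
T. Kehrenberg, J. Sanguino, J. A. Lozano, and N. Quadrianto. Dissecting performative prediction: A comprehensive survey. arXiv:2602.10176, 2026.

\bibitem[Kleinberg(2004)]{kleinberg04}
R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In \emph{NeurIPS}, 2004.

\bibitem[Kleinberg et~al.(2008)]{kleinberg08}
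R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.

\bibitem[Kushilevitz and Nisan(1997)]{kn97}
E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[Lattimore et~al.(2020)]{lattimore20}
T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem[Li and Scarlett(2022)]{li22}
Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In \emph{AISTATS}, 2022.

\bibitem[Lin and Zrnic(2023)]{lin23}
L. Lin and T. Zrnic. Plug-in performative optimization. arXiv:2305.18728, 2023.

\bibitem[Liu et~al.(2026)]{liu26}
C. Liu, Z. Wan, H. Ye, and J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.

\bibitem[Miller et~al.(2021)]{miller21}
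J. Miller, J. C. Perdomo, and T. Zrnic. Outside the echo chamber: Optimizing the performative risk. In \emph{ICML}, 2021.

\bibitem[Park et~al.(2024)]{park24}
S. Park, J. Kwon, B. Kim, S. Chae, J. Lee, and D. Lee. Parameter-free algorithms for performative regret minimization under decision-dependent distributions. arXiv:2402.15188, 2024.

\bibitem[Perdomo et~al.(2020)]{perdomo20}
J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt. Performative prediction. In \emph{ICML}, 2020.

\bibitem[Vakili et~al.(2021)]{vakili21}
S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In \emph{AISTATS}, 2021.

\bibitem[Valko et~al.(2013)]{valko13}
M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. In \emph{UAI}, 2013.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:linear} and Section~\ref{sec:hiding}}

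\subsection{Proof of Proposition~\ref{prop:upper}}

Both parts follow from one standard lemma. We include its proof for completeness.

\begin{lemma}\label{lem:elim}
Suppose that $\PR$ is $1$-Lipschitz and $\PR(\theta)=\langle\beta,\phi_\theta\rangle$, where the $\phi_\theta$ are known vectors in the unit ball of a Hilbert space and $\|\beta\|\le M$. Suppose that all $\phi_\theta$ are within distance $\tau$ of a subspace $H_0$ of dimension $n\ge1$. Put $\Gamma:=n\log(1+T)+T\tau^2$. Then some algorithm with loss feedback has
\[
\Reg(T)=\cO\Big(\big(M+\sqrt{d\log(3T)}\big)\sqrt{T\Gamma}\Big).
\]
\end{lemma}

\begin{proof}
Restrict attention to a $1/T$-net of $\Theta$ with at most $(3T)^d$ points, which adds at most $1$ to the regret. We may then work in the finite-dimensional span of $H_0$, $\beta$ and the features of the net. Initially all net points are active.

Phase $p=0,1,\dots$ has $s=2^p$ steps and starts with $V_0=I$. At step $r$, deploy an active model whose feature $\phi_r$ maximizes $\|\phi\|_{V_{r-1}^{-1}}$. Record the loss $y_r$, and set $V_r=V_{r-1}+\phi_r\phi_r^\top$.

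Consider a completed phase. Fischer's inequality for the blocks $H_0$ and $H_0^\perp$ gives $\log\det V_s\le\Gamma$. Since $a\le2\log(1+a)$ on $[0,1]$, every active $\phi$ satisfies
\[
s\|\phi\|^2_{V_s^{-1}}\le\sum_{r=1}^s\|\phi_r\|^2_{V_{r-1}^{-1}}\le2\log\det V_s\le2\Gamma .
\]
Let $\hat\beta=V_s^{-1}\sum_ry_r\phi_r$ and $\eta_r=y_r-\langle\beta,\phi_r\rangle$. Then
\[
\langle\hat\beta-\beta,\phi\rangle=-\langle\beta,V_s^{-1}\phi\rangle+\sum_r\eta_r\langle\phi_r,V_s^{-1}\phi\rangle .
\]
The first term is at most $M\|\phi\|_{V_s^{-1}}$ in absolute value. The deployments in a phase depend only on its active set. Given that set, the $\eta_r$ are therefore independent and centered, with ranges of length $1$. Their squared coefficients sum to at most $\|\phi\|_{V_s^{-1}}^2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the estimates of all active models in all completed phases have error at most
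\[
\gamma_p:=\Big(M+\sqrt{(d+2)\log(3T)}\Big)\sqrt{2\Gamma/2^p}.
\]

At the end of phase $p$, deactivate the models whose estimate exceeds the smallest one by more than $2\gamma_p$. On the event above, the best net point survives, and every survivor is within $4\gamma_p$ of it. The regret is thus $\cO(1)+\sum_{p:\,2^p\le T}2^{p+1}\cdot4\gamma_p$, which gives the claim.
\end{proof}

For part (a), let $\beta$ be the density and $\phi_\theta=\ell(\cdot\,;\theta)\in L^2[0,1]^m$. Let $H_0$ consist of the functions that are constant on the cubes of a grid of side $1/b$, where $b=\lceil T^{1/(m+2)}\rceil$. Then $n=b^m$ and $\tau^2\le m/b^2$, so $\Gamma=\tilde\cO(T^{m/(m+2)})$.

For part (b), approximate $\ell(\cdot\,;\theta)$ on each dyadic interval by its value at the left endpoint. Telescoping over levels gives $\ell(\cdot\,;\theta)=\sum_Jc_J(\theta)\one_J$, where $|c_J(\theta)|\le2^{-l}$ for intervals $J$ of level $l\ge0$. Set
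\[
(\phi_\theta)_J=\frac{(l+1)\,c_J(\theta)}4,\qquad\beta_J=\frac{4\,\PP\{z\in J\}}{l+1}.
\]
Then $\PR(\theta)=\langle\beta,\phi_\theta\rangle$, with $\|\phi_\theta\|^2\le\frac1{16}\sum_l(l+1)^22^{-l}<1$ and $\|\beta\|\le6$. Let $H_0$ consist of the levels up to $\lceil\frac12\log_2T\rceil$. Then $n=\cO(\sqrt T)$ and $\tau^2=\tilde\cO(1/\sqrt T)$, so $\Gamma=\tilde\cO(\sqrt T)$. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}

\paragraph{Part (a).}
Using the same $u$ on both sides of a coupling shows that $\cD_j$ is $\epsilon$-sensitive. The value $y=Q(s,u)$ solves $y+sy(1-y)=u$. Since $1+s(1-2y)\ge\frac12$, implicit differentiation gives $|\partial_uQ|\le2$ and $|\partial_sQ|\le\frac12$. So $\ell$ is Lipschitz in $z$ with constant $\frac13\sqrt{4+1/4}<1$. Its Lipschitz constant in $\theta$ is at most one sixth of that of $F$.

\paragraph{Part (b).}
Given $x$, the variable $3\ell$ has law $\pi_{F(x;\theta)}$. Averaging the density over $x$ and using \eqref{eq:mean}, we find that under $\cD_j(\theta)$ it has law $\pi_{\delta\lambda_j(\theta)}$. The mean of $\pi_s$ is $\frac12-\frac s6$. Hence, on instance $j$,
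\[
\Delta(\theta)=\frac\delta{18}\big(1-\lambda_j(\theta)\big).
\]

Let $U_j$ be the support of $\lambda_j$, and let $N_j$ be the number of deployments in $U_j$. Let $\PP_j$ be the law of the transcript, including $\hat\theta$, on instance $j$. Let $\PP_0$ be its law when every observed value of $3\ell$ is drawn from $\pi_0$. The feedback under $\PP_0$ and $\PP_j$ has the same law at every model outside $U_j$, and $\sum_j\E_0N_j\le T$. We claim that
\begin{equation}\label{eq:tv}
\frac1K\sum_{j=1}^K\TV(\PP_0,\PP_j)\le\frac14 .
\end{equation}

Suppose first that $K\ge4T$. Couple the two runs until the first deployment in $U_j$. This gives $\TV(\PP_0,\PP_j)\le\PP_0\{N_j\ge1\}\le\E_0N_j$, and \eqref{eq:tv} follows.

Suppose next that $K\ge3m_0T\delta^2$. The inequality $-\log(1+a)\le-a+a^2$ for $|a|\le\frac12$ gives $\mathrm{KL}(\pi_0\|\pi_s)\le s^2/3$. By the chain rule, $\mathrm{KL}(\PP_0\|\PP_j)\le m_0\delta^2\,\E_0N_j/3$. By the inequalities of Pinsker and Jensen, the left side of \eqref{eq:tv} is at most $\sqrt{m_0\delta^2T/(6K)}\le1/\sqrt{18}<\frac14$.

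The sets $U_j$ are disjoint, so \eqref{eq:tv} implies
\[
\frac1K\sum_j\PP_j\{\hat\theta\in U_j\}\le\frac1K+\frac14\le\frac12 .
\]
Outside $U_j$ we have $\Delta=\delta/18$, so $\E\,\Delta(\hat\theta)\ge\delta/36$. For the regret, let $\hat\theta$ be a uniformly random one of $\theta_1,\dots,\theta_T$. \qed

\section{Analysis of the construction in Section~\ref{sec:construction}}

We first prove the two algebraic lemmas. We then place the terms of the series in the cube and apply the reduction.

\subsection{Proof of Lemma~\ref{lem:idempotent}}

For $0\le c\le v$, draw $\xi$ uniformly from $\Fq^v$, and obtain $\xi'$ from $\xi$ by resampling its first $c$ coordinates independently. Define
\[
H_c(i,j):=\PP\{i(\xi)=j(\xi)\text{ and }i(\xi')=j(\xi')\}.
\]
Then $H_0=A$ and $H_v=A^2$, so $A-A^2=\sum_{c=1}^v(H_{c-1}-H_c)$.

Fix $c\ge1$. Let $\zeta$ consist of the coordinates $\xi_l$ with $l\ne c$ and the coordinates $\xi'_l$ with $l<c$. It has $v+c-2\le2v-2$ entries. In the definitions of both $H_{c-1}$ and $H_c$, these entries are independent and uniform. For $j\in\cI$, define two univariate polynomials of degree less than $k$:
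\begin{align*}
j_\zeta(y)&:=j(\xi_1,\dots,\xi_{c-1},\,y,\,\xi_{c+1},\dots,\xi_v),\\
j'_\zeta(y)&:=j(\xi'_1,\dots,\xi'_{c-1},\,y,\,\xi_{c+1},\dots,\xi_v).
\end{align*}
Given $\zeta$, the matrix $H_{c-1}$ evaluates these two polynomials at one uniform point, and $H_c$ evaluates them at two independent uniform points. Therefore
\[
(H_{c-1}-H_c)(i,j)=\E_\zeta\,\Psi\big(i_\zeta-j_\zeta,\ i'_\zeta-j'_\zeta\big),
\]
where, for $y$ uniform in $\Fq$,
\[
\Psi(g,g'):=\PP\{g(y)=g'(y)=0\}-\PP\{g(y)=0\}\,\PP\{g'(y)=0\}.
\]
If $g$ and $g'$ are both the zero polynomial, then $\Psi(g,g')=1-1=0$. Otherwise one of them has fewer than $k$ roots, and both terms of $\Psi$ lie in $[0,k/q]$. In all cases $|\Psi|\le k/q$.

Now define $S$. Instance $j$ draws $c$ uniformly from $\{1,\dots,v\}$, draws $\zeta$ uniformly, and sends the message $(c,\zeta,j_\zeta,j'_\zeta)$. There are at most $v\,q^{2v-2}\,q^{2k}=vq^{m-2}$ possible messages. Model $i$ gives the message $(c,\zeta,g,g')$ the score
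\[
\frac qk\,\Psi\big(i_\zeta-g,\ i'_\zeta-g'\big)\in[-1,1].
\]
The expected score is $\frac q{vk}\sum_c(H_{c-1}-H_c)(i,j)=\frac q{vk}(A-A^2)(i,j)$. \qed

\subsection{Proof of Lemma~\ref{lem:series}}

Let $a\in[0,1]$ with $a\ne\frac12$. Then $0\le4(a-a^2)<1$ and $(2a-1)^2=1-4(a-a^2)$. The binomial series gives
\[
\mathrm{sign}(2a-1)=\frac{2a-1}{\sqrt{1-4(a-a^2)}}=(2a-1)\sum_{r\ge0}\binom{2r}r(a-a^2)^r .
\]
Adding $1$ and halving, we obtain
\[
\one\{a>\tfrac12\}=a+\sum_{r\ge1}\frac12\binom{2r}r(2a-1)(a-a^2)^r .
\]
Apply this identity to each entry of $A$. The diagonal entries equal $1$ and the others are below $\frac12$, so the left side becomes the identity matrix. By Lemma~\ref{lem:idempotent}, the right side is $\sum_{r\ge0}w_rM_r$, where $w_0=1$, $M_0=A$, and for $r\ge1$,
\[
w_r=\frac12\binom{2r}r\Big(\frac{vk}q\Big)^r,\qquad M_r=(2A-1)\,S^r .
\]
The bound on $w_r$ follows from $\binom{2r}r\le4^r$. The matrix $M_r$ is a product of one $q^{v+1}$-sketch and $r$ copies of a $vq^{m-2}$-sketch, so it is an $n_r$-sketch. \qed

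\subsection{Proof of Theorem~\ref{thm:systems}}

Let $q$ be the largest power of two that is at most $(16\delta)^{-2}$. Then
\[
q>\frac1{512\,\delta^2}\ge(23\delta)^{-2}\ge q_0 .
\]
So Lemma~\ref{lem:series} applies, and $K:=|\cI|=q^{k^v}\ge(23\delta)^{-2k^v}$. Let $\Omega_r$, $a_i^{(r)}$ and $b_j^{(r)}$ represent the sketch $M_r$.

\paragraph{Placing the messages.}
The cubes $C_r=[2^{-r-1},2^{-r}]^{m-1}$, $r\ge0$, have disjoint interiors. Divide $C_r$ into equal subcubes, with $\lceil n_r^{1/(m-1)}\rceil\le2n_r^{1/(m-1)}$ along each side. Assign a different subcube to each $\omega\in\Omega_r$, and call its center $x_{r,\omega}$. The open balls around these centers with radius
\[
\rho_r:=2^{-r-3}\,n_r^{-1/(m-1)}
\]
lie inside their subcubes, so they are disjoint over all $r$ and $\omega$.

\paragraph{Choosing the heights.}
Put $h_r:=2^{r+1}\delta w_r$. Since $q\ge8vk$, we have $h_r\le2\delta$. Moreover,
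\[
\frac{h_r}{\rho_r}=4^{r+2}\,\delta\,w_r\,n_r^{\frac1{m-1}}
\le16\,\delta\,q^{\frac{v+1}{m-1}}\Big(16vk\,(v/q)^{\frac1{m-1}}\Big)^r .
\]
The expression in parentheses is at most $1$ because $q\ge q_0$. The factor before it is at most $16\delta\sqrt q\le1$, because $m-1\ge2(v+1)$. Hence $h_r\le\rho_r$.

\paragraph{The system.}
Define
\[
f_i(x):=\sum_{r\ge0}\ \sum_{\omega\in\Omega_r}a_i^{(r)}(\omega)\,\big(h_r-\|x-x_{r,\omega}\|\big)_+ .
\]
The summands are $1$-Lipschitz and have disjoint supports. So $f_i$ is $1$-Lipschitz and $\|f_i\|_\infty\le2\delta$. Let $\mu_j$ be the law of $x_{r,\omega}$, where $r\ge0$ is drawn with probability $2^{-r-1}$ and then $\omega\sim b_j^{(r)}$. By Lemma~\ref{lem:series},
\[
\int f_i\,d\mu_j=\sum_{r\ge0}2^{-r-1}h_r\,M_r(i,j)=\delta\sum_{r\ge0}w_r\,M_r(i,j)=\delta\,\one\{i=j\}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rough}}

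Let $\delta=\min\{\delta_0,\delta_T\}$, and take $K$ and $\lambda_1,\dots,\lambda_K$ from \eqref{eq:tents}. Since $d\le2k^v$ and $23\delta<1$, Theorem~\ref{thm:systems} provides an isolating system with at least $K$ members. Keep $K$ of them, and set
\[
F(x;\theta):=\sum_{i=1}^K\lambda_i(\theta)f_i(x).
\]
For each $\theta$ at most one term is nonzero, so $F$ is $1$-Lipschitz in $x$ and $|F|\le2\delta\le\frac12$. For each $x$, the terms are $1$-Lipschitz in $\theta$ and have disjoint supports, so $F$ is $1$-Lipschitz in $\theta$. The constant maps $\mu_j$ satisfy \eqref{eq:mean}, and we checked \eqref{eq:Klarge} after \eqref{eq:tents}. Lemma~\ref{lem:reduction} now gives Theorem~\ref{thm:main}.

For the corollary, put $\kappa=2k^v$ and $\delta=\delta_0T^{-1/(\kappa+2)}$. Take the system from Theorem~\ref{thm:systems}. Since $\delta_0\le1/100$, its size satisfies $K\ge4$ and
\[
K\ge(23\delta)^{-\kappa}\ge(23\delta_0)^{-\kappa}\,T^{\frac\kappa{\kappa+2}}\ge3T\delta^2 .
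\]
Let $\lambda_1,\dots,\lambda_K$ be continuous tents of height $1$ on disjoint subintervals of $[-1,1]$. Define $F$ as above, and apply Lemma~\ref{lem:reduction} with $m_0=1$. \qed

\subsection{Proof of Remark~\ref{rem:single}}\label{app:single}

For each $l$ with $2^{-l}\le\delta_0$, let $F_l$ be the function in the proof of Theorem~\ref{thm:main} with $\delta=2^{-l}$. Its formula defines it on all of $\R^{m-1}\times\R^d$. It is $1$-Lipschitz in each argument, and it vanishes unless $x\in(0,1)^{m-1}$ and $\|\theta\|<2$.

Shrink both arguments of $F_l$, and its values, by the factor $\alpha_l=1/(2l(l+1))$. This preserves the Lipschitz constants. Since $\sum_l\alpha_l\le\frac12$, we can translate the copies so that they occupy disjoint cubes in $[0,1]^{m-1}$ and disjoint balls in $\Theta$. Let $F$ be their sum. Under the measures of the $l$-th copy, all other copies vanish. So these measures satisfy \eqref{eq:mean} with gap $\alpha_l2^{-l}$.

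Given $T$, take the least $l$ with $2^{-l}\le\min\{\delta_0,\delta_T\}$. Condition \eqref{eq:Klarge} continues to hold with the smaller gap. Lemma~\ref{lem:reduction} gives regret at least $\alpha_l2^{-l}T/36$, and $l=\cO_{d,m}(\log T)$. \qed

\section{Proof of Theorem~\ref{thm:weak}}

Let $\delta=\min\{\delta_1,\delta_T\}$, and take $K$ and $\lambda_1,\dots,\lambda_K$ from \eqref{eq:tents}. Then $K\le\delta^{-d}$. The definition of $\delta_1$ and the inequality $2\log B\le B$ give $\delta\log(1/\delta)\le1/B$. Put $n=\lfloor1/(64\delta)\rfloor$, so that
\[
n\ge\frac1{128\,\delta}\ge\frac{256\,d\log(1/\delta)}{\epsilon^2}\ge\frac{256\log K}{\epsilon^2}.
\]

\paragraph{Nearly orthogonal waves.}
Draw $\sigma_1,\dots,\sigma_K$ independently and uniformly from $\{\pm1\}^n$, and let $G_{ij}=\langle\sigma_i,\sigma_j\rangle/n$. By Hoeffding's inequality, the probability that $|G_{ij}|>\epsilon/8$ for some $i\ne j$ is less than $K^2e^{-n\epsilon^2/128}\le1$. Fix a choice for which this does not happen.

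Divide $[0,\frac12]$ into $n$ equal intervals. Let $g_i(x)=\sigma_{i,a}\sin(4\pi nx)$ on the $a$-th interval, and let $g_i=0$ on $[\frac12,1]$. Let $g_*(x)=\sin(4\pi x)$ on $[\frac12,1]$, and let $g_*=0$ on $[0,\frac12]$. All these functions are continuous and have integral zero, and
\[
\int g_ig_j=\frac{G_{ij}}4,\qquad\int g_ig_*=0,\qquad\int g_*^2=\frac14 .
\]

\paragraph{The loss.}
Define
\[
F(x;\theta):=4\delta\sum_{i=1}^K\lambda_i(\theta)g_i(x)+\frac{g_*(x)}{16}.
\]
Then $|F|\le\frac12$, and $F$ is $2$-Lipschitz in $\theta$. Its slope in $x$ is at most $\max\{16\pi n\delta,\ \pi/4\}<1$.

\paragraph{The distribution maps.}
Let $\mu_j(\theta)$ have density
\[
1+g_j(x)-\tau_j(\theta)\,g_*(x),\qquad\text{where}\quad\tau_j(\theta):=64\,\delta\sum_{i\ne j}G_{ij}\,\lambda_i(\theta).
\]
We have $|\tau_j|\le8\delta\epsilon\le1$, so the density takes values in $[0,2]$. The function $\tau_j$ is a sum of $4\epsilon$-Lipschitz functions with disjoint supports. Since $[0,1]$ has diameter $1$,
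\[
\cW\big(\mu_j(\theta),\mu_j(\theta')\big)\le\TV\big(\mu_j(\theta),\mu_j(\theta')\big)\le\tfrac14\,|\tau_j(\theta)-\tau_j(\theta')|\le\epsilon\|\theta-\theta'\|.
\]
Finally,
\[
\E_{x\sim\mu_j(\theta)}F(x;\theta)=\delta\sum_{i=1}^KG_{ij}\lambda_i(\theta)-\frac{\tau_j(\theta)}{64}=\delta\,\lambda_j(\theta).
\]
This is \eqref{eq:mean}, and Lemma~\ref{lem:reduction} completes the proof. \qed

\end{document}
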